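# ON THE NUMBER OF SIMPLEX PIVOTS FOR PLUPERFECT GRAPH AND IDEAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let $A$ be an $m\times n$ integer matrix and $c$ a positive integer vector such that $\min\{c'x \mid Ax\ge b,\ x\ge 0\}$ has an integer optimal value for every integer $b$. Let $L$ bound the variables and the slacks of the dual program. We consider the parametric simplex method, started at the surplus basis, with a random direction and with ties broken by one random perturbation of the costs. We prove that for any given real $b$ it finds an exact optimum in an expected number of pivots, degenerate ones included, that is polynomial in $m$, $L$ and $\log n$. For the clique matrix of a perfect graph the bound is polynomial in the number of nodes alone, and for integer $b$ at most $2m+1$ runs give an integer extreme optimum. A polynomial bound also holds for packing problems defined by an ideal matrix. With lexicographic tie breaking, every basis visited in a perfect graph system is unimodular, but we show that the number of pivots can be exponential.

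*Perfect graphs, ideal and balanced matrices, simplex method, degeneracy, integral extreme points*

---

Let $A$ be an $(m\times n)$ integer matrix and $c$ a positive integer $n$-vector. We call the pair $(A,c)$ *integral* if the optimal value

$$f(b)=\min\{c'x \mid Ax\ge b,\ x\ge 0\} \tag{1}$$

exists and is an integer for every integer $b$. Equivalently [17, Section 22.1], the dual feasible set

$$P=\{y \mid y'A\le c',\ y\ge 0\}$$

is a polytope with integer vertices. Denote the columns of $A$ by $A_j$. For a positive integer $L$, we say that the pair has *width at most* $L$ if $y_i\le L$ and $c_j-y'A_j\le L$ for all $i$, all $j$ and all $y\in P$.

The basic example is given by the pluperfect graph theorem of Fulkerson [8], which Chandrasekaran and Tamir sharpened as follows.

**Theorem 1** [5]. *Suppose that $A$ is nonnegative, $c=(1,\dots,1)$, and $(A,c)$ is integral. Then for every integer $b$ and every ordering of the variables, the lexicomaximal optimal solution of (1) is an integer extreme point.*

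We call such a matrix *pluperfect*. It is a 0–1 matrix and the width is 1. The node versus maximal clique matrix of every perfect graph is pluperfect.

Lexicographic optimization is also the classical way of breaking ties in the simplex method, and Theorem 1 implies that this rule visits only unimodular bases of a pluperfect system. It is natural to ask how many pivots are needed. The difficulty is degeneracy, since a single vertex of $P$ may correspond to exponentially many bases. Bounds on subdeterminants do not help, because any 0–1 matrix becomes pluperfect when a column of ones is appended.

We answer this question for the parametric method of Gass and Saaty [10]. With random tie breaking, its expected number of pivots on any integral pair is polynomial in $m$, $L$ and $\log n$, uniformly in $b$ (Theorem 5). For pluperfect matrices, a few more runs recover the integer extreme point of Theorem 1 (Theorem 8). With lexicographic tie breaking, the same method can take exponentially many pivots, even on a split graph (Theorem 9). Packing problems are treated last (Theorem 11).

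When $A$ is listed explicitly and has small entries, (1) can be solved in strongly polynomial time by the algorithm of Tardos [19]. Our concern is the simplex method itself. Polynomial bounds for randomized pivot rules are known for totally unimodular matrices [7] and under conditions on subdeterminants or curvature [6].

For 0–1 polytopes, Black, De Loera, Kafer and Sanità [3] bound the number of nondegenerate pivots. Kukharenko and Sanità [13] bound the number of degenerate pivots when an improving feasible direction is supplied. Black, Kafer and Sanità [4] design a rule that first moves to a special basis at each vertex, and Sanità [16] treats the existence of polynomial pivot sequences. The rule studied here uses only the ratio tests of an ordinary tableau with one extra row and one extra column.

Closest to our work are the papers of Kelner and Spielman [12] and of Bach, Black, Huiberts and Kafer [1], which bound the length of a parametric path on a randomly perturbed polytope. The bound in [1] is for a solution that is feasible and optimal within tolerances, and it depends on these tolerances. The idea of counting only bases with positive primal and dual margins, used in Lemma 4 and in the proof of Theorem 5, comes from this line of work; see also [2]. We add two observations. Integrality makes a perturbation of inverse polynomial size exact (Lemma 2), and the pivots are confined to a few scales of the parameter, whatever $b$ is (Lemma 3).

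We now fix some notation. Let $(A,c)$ be integral of width at most $L$, and put $N=n+m$. Let $a_1,\dots,a_N$ be the columns of $[A,-I]$, and set $c_j=0$ for $j>n$. Write $s_j(y)=c_j-y'a_j$, so that $0\le s_j\le L$ on $P$. A *basis* $B$ is a set of $m$ independent columns, and also the matrix that they form. For a given cost vector, its *dual solution* is the vector $y$ for which $y'a_j$ equals the cost of column $j$ for all $j\in B$. The basis is *dual feasible* if all reduced costs are nonnegative.

Since $c>0$, each coordinate axis contains an edge of $P$ that joins $0$ to an integer vertex. Hence $P$ contains the unit vectors $e_i$. The entries $s_j(0)-s_j(e_i)$ of $a_j$ therefore have absolute value at most $L$. Let $y^0$ be the average of $0,e_1,\dots,e_m$, and put $h_j=s_j(y^0)$. Then

$$\frac1{m+1}\le h_j\le L,\qquad j=1,\dots,N. \tag{2}$$

Put

$$\varepsilon=\frac1{2mL\ln 6N},\qquad \rho=\ln 2m,\qquad \ell=\ln 2NL .$$

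For $u\in[1/(6N),1]^N$ define the perturbed costs

$$\hat c_j=c_j-h_j\,(1-u_j^{\varepsilon}).$$

Since $1-u_j^\varepsilon\le\varepsilon\ln(1/u_j)$, we have

$$0\le 1-u_j^\varepsilon\le\frac1{2mL},\qquad 0\le c_j-\hat c_j\le \frac1{2m}. \tag{3}$$

The *randomized parametric method* is the following.

0. Draw each $u_j$ uniformly from $[1/(2N),1]$. Draw each $\xi_i$, $i=1,\dots,m$, from $[-\rho,\rho]$ with density proportional to $e^{-|\xi_i|}$. All draws are independent. Put $g_i=2+\rho+\xi_i$. Let $B=-I$, and take $t>0$ so large that $b-tg<0$.
1. If $B^{-1}b\ge0$, stop.
2. Decrease $t$ to the least value for which $B^{-1}(b-tg)\ge0$. The basic variable that vanishes leaves the basis.
3. Select the entering variable by the dual ratio test for the costs $\hat c$. Pivot, and go to 1.

Note that each $g_i$ has a density bounded by 1. We first show that the perturbation does nothing except break ties.

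**Lemma 2.** *Let $u\in[1/(6N),1]^N$. The basis $-I$ is dual feasible for $\hat c$. If a basis is dual feasible for $\hat c$, then its dual solution lies in $P$, and the basis is also dual feasible for $c$.*

**Proof.** The dual solution of $-I$ for $\hat c$ has $y_i=(1-u_{n+i}^\varepsilon)/(m+1)$. By (3), $y'a_j\le 1/4$ and $\hat c_j\ge1/2$ for $j\le n$. This proves the first assertion.

Let $B$ be dual feasible for $\hat c$, with dual solution $y$. Since $\hat c\le c$, we have $y\in P$. By (3),

$$\sum_{j\in B}s_j(y)=\sum_{j\in B}(c_j-\hat c_j)\le\tfrac12 .$$

The affine function $\sum_{j\in B}s_j$ takes nonnegative integer values at the vertices of $P$. Thus it vanishes at some vertex $v$. Then $v'a_j=c_j$ for all $j\in B$, so $v$ is the dual solution of $B$ for $c$, and it is feasible. □

Let $Z$ be the set of all rows of the adjugate matrices of all bases. These are nonzero integer vectors with entries of absolute value at most $\Delta=(mL)^m$. Both $|Z|$ and the number of bases are at most $N^m$. Each basic variable is a nonzero multiple of $z'b-t\,z'g$ for some $z\in Z$.

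With probability 1, $z'g\ne0$ for all $z\in Z$, and no two variables of one basis vanish at the same $t>0$. Indeed, the latter event requires $z_1'b\neq0$ and $(z_1'b)\,z_2'g=(z_2'b)\,z_1'g$ for two independent vectors $z_1,z_2\in Z$, and this is a nontrivial linear equation in $g$.

The value of $t$ found in Step 2 is positive. The leaving variable is therefore unique, and in the old basis it is negative for all smaller $t$, including $t=0$. An entering variable exists because (1) is always feasible. No basis is repeated, so the method stops.

By Lemma 2, the bases before and after each pivot are dual feasible for $c$. Hence the entering variable also attains the minimum in the unperturbed ratio test. *Every pivot is thus an ordinary dual simplex pivot for (1), and the final basis is optimal for (1).* Equivalently, the method is a primal simplex method for $\max\{b'y\mid y\in P\}$.

The next lemma removes the dependence on $b$. Its counting argument is a variant of a lemma of Goemans on geometrically decreasing subset sums; see [15].

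**Lemma 3.** *There is a set $T\subset(0,\infty)$, depending only on $A$, $L$ and $b$, with the following properties. It is a union of at most $2m$ compact intervals, and $\int_T dt/t\le18m^2\ell$. With probability at least $1-N^{-m}$, every pivot occurs at a value $t\in T$.*

**Proof.** Put $M=(2NL)^{3m}$, so that $M\ge 8m^2\Delta$ and $M\ge2N^{2m}$. Consider the positive numbers of the form $|z'b|$, $z\in Z$. Let $\beta_1$ be the largest of them. As long as possible, let $\beta_{i+1}$ be the largest one not exceeding $\beta_i/M$. Each of the numbers then lies in some interval $(\beta_i/M,\beta_i]$.

We claim that the sequence has at most $2m$ terms. Otherwise take $q=2m+1$, and write $\beta_i=z_i'b$ with $\pm z_i\in Z$ for $i=1,\dots,q$. Since $(M-1)\sum_{l>i}\beta_l<\beta_i$, the $M^q$ vectors

$$\sum_{i=1}^q k_iz_i,\qquad k_i\in\{0,\dots,M-1\},$$

have distinct inner products with $b$. But they are integer vectors with entries of absolute value at most $q(M-1)\Delta$. There are at most $(2qM\Delta)^m\le M^{2m}$ such vectors, a contradiction.

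Let $T=\bigcup_i[\beta_i/M^2,\,M\beta_i]$. Then $\int_T dt/t\le 6m\ln M=18m^2\ell$.

For each $z\in Z$ we have $|z'g|\le m\Delta(2\rho+2)\le M$. Since $z$ has a nonzero integer entry, $|z'g|<1/M$ has probability at most $2/M$. Hence, with probability at least $1-2N^m/M\ge1-N^{-m}$, all the numbers $|z'g|$ lie in $[1/M,M]$. A pivot occurs at a positive value $t=|z'b|/|z'g|$, which then belongs to $T$. □

Put $\eta=1/(m^2L)$ and $\delta=\varepsilon/(8m^2)$. Given $u$ and $g$, call a basis $B$ *firm* if

(i) every nonbasic reduced cost for $\hat c$ is at least $\delta$, and

(ii) for some $t\in T$, every component of $B^{-1}(b-tg)$ is at least $\eta t$.

**Lemma 4.** *For every $u\in[1/(6N),1]^N$ and every $g\in[1,2\rho+3]^m$, the number of firm bases is at most*

$$D=2m+45\,m^4L^{3/2}\rho^{1/2}\ell .$$

**Proof.** List the firm bases as $B_1,\dots,B_p$, with values $t_1\ge\dots\ge t_p$ as in (ii). Let $y^1,\dots,y^p$ be their dual solutions for $\hat c$. Take $k\ne l$, and write $b-t_kg=\sum_{j\in B_k}x_ja_j$. Then

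$$(b-t_kg)'(y^k-y^l)=\sum_{j\in B_k}x_j\,(\hat c_j-a_j'y^l)\ge\eta\delta\,t_k ,$$

because all terms are nonnegative and some column of $B_k$ is not in $B_l$. Adding this inequality for the pairs $(k,k+1)$ and $(k+1,k)$ gives

$$(t_k-t_{k+1})\;g'(y^{k+1}-y^k)\ge\eta\delta\,(t_k+t_{k+1}).$$

Both factors on the left are therefore positive. Using $\ln(t/s)\ge2(t-s)/(t+s)$ for $t\ge s>0$, we obtain

$$\ln(t_k/t_{k+1})\;g'(y^{k+1}-y^k)\ge2\eta\delta. \tag{4}$$

By Lemma 2, each $y^k$ lies in $P$. Thus the numbers $g'(y^{k+1}-y^k)$ sum to at most $mL(2\rho+3)\le7mL\rho$.

For at least $p-2m$ indices $k$, the values $t_k$ and $t_{k+1}$ lie in the same component of $T$. Over these indices the numbers $\ln(t_k/t_{k+1})$ sum to at most $18m^2\ell$. Take square roots in (4), sum over these indices, and apply the Cauchy–Schwarz inequality. This yields

$$(p-2m)\sqrt{2\eta\delta}\le\sqrt{126\,m^3L\rho\ell}.$$

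Finally, $1/(2\eta\delta)=8m^5L^2\ln6N\le16m^5L^2\ell$, and $126\cdot16<45^2$. □

We can now prove the main result.

**Theorem 5.** *Let $(A,c)$ be an integral pair of width at most $L$, with $m$ rows and $n$ columns, and let $b$ be any real vector. With probability 1, the randomized parametric method ends at an optimal basis of (1). The expected number of pivots, degenerate ones included, is*

$$O\!\left(m^4L^{3/2}\sqrt{\log 2m}\;\log\big(2(m+n)L\big)\right).$$

**Proof.** Only the bound remains to be shown. For a basis $B$, let $X_B$ be the set of all $u\in[1/(2N),1]^N$ for which $B$ is dual feasible for $\hat c$. Let $Y_B$ be the set of all $\xi\in[-\rho,\rho]^m$ for which $B^{-1}(b-tg)\ge0$ for some $t\in T$. If the method leaves $B$ at a value $t\in T$, then $u\in X_B$ and $\xi\in Y_B$. There are at most $N^m$ pivots in all. By Lemma 3 and independence, the expected number of pivots is at most

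$$1+\sum_B\Pr(X_B)\Pr(Y_B). \tag{5}$$

Let $X_B^*$ be the set of all $u\in[1/(6N),1]^N$ for which $B$ satisfies (i). Take $u\in X_B$, with dual solution $y$. Dual feasibility reads

$$(y-y^0)'a_j\le h_ju_j^\varepsilon\quad\text{for all } j,$$

with equality for $j\in B$. Multiply each $u_j$, $j\in B$, by $e^{-1/m}$. This multiplies $y-y^0$ by $\lambda=e^{-\varepsilon/m}$. By (2) and (3), the new reduced cost of a column $j\notin B$ is at least

$$(1-\lambda)\,h_ju_j^\varepsilon\ge\frac{\varepsilon}{2m}\cdot\frac1{2m}\cdot\frac12=\delta .$$

So this linear map, whose determinant is $1/e$, sends $X_B$ into $X_B^*$. The cube from which $u$ is drawn has volume at least $1/2$. Hence

$$\Pr(X_B)\le2e\,\operatorname{vol}(X_B^*). \tag{6}$$

Let $Y_B^*$ be the set of all $\xi\in[-\rho-1,\rho+1]^m$ for which $B$ satisfies (ii). Let $\mu$ be the probability measure on $\mathbb R^m$ with density $2^{-m}e^{-\|\xi\|_1}$. Take $\xi\in Y_B$, and subtract from it the vector $\eta\sum_{j\in B}a_j$, whose 1-norm is at most 1. This adds $\eta t$ to every component of $B^{-1}(b-tg)$. So this translation sends $Y_B$ into $Y_B^*$, and it lowers the density of $\mu$ by a factor of at most $e$. Also, $\mu([-\rho,\rho]^m)\ge1-me^{-\rho}=1/2$. Hence

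$$\Pr(Y_B)\le2e\,\mu(Y_B^*). \tag{7}$$

The sum $\sum_B\operatorname{vol}(X_B^*)\,\mu(Y_B^*)$ is the integral of the number of firm bases over a set of measure at most 1. Lemma 4 applies at every point of this set. By (6) and (7), the quantity (5) is at most $1+4e^2D$. □

If the columns of $A$ are distinct, then $n\le(2L+1)^m$, and the bound is polynomial in $m$ and $L$ alone. The case $L=1$ gives the following.

**Corollary 6.** *Let $A$ be the node versus maximal clique matrix of a perfect graph with $m$ nodes, let $c=(1,\dots,1)$, and let $b$ be any real vector. The method finds a stable set of maximum $b$-weight and an optimal fractional clique cover in an expected number of $O(m^5\sqrt{\log 2m})$ pivots.*

Edmonds' descriptions [18] of the matching polytope of a simple graph with $m$ edges and no isolated nodes, and of the intersection of two loopless matroids on $m$ elements, are also integral pairs. They have $L\le m$ and $\log n=O(m)$, so the bound is $O(m^{13/2}\sqrt{\log 2m})$. Polytopes whose vertices have a common denominator $q$ are covered by multiplying $c$ by $q$.

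The extreme solution found by the method need not be integer; a fractional extreme optimum of a perfect graph system is exhibited in [5]. To obtain an integer one we use the procedure of [5], with its binary search replaced by a formula. The same device appears in the coloring algorithm of [11, Chapter 9]. For a vector $d$, let $d^{(j)}$ be obtained from $d$ by setting to 0 the components in the support of $A_j$.

**Lemma 7.** *Let $A$ be pluperfect, $c=(1,\dots,1)$, and $d$ real. The largest value of $x_j$ in an optimal solution of (1) with right-hand side $d$ is $f(d)-f(d^{(j)})$.*

**Proof.** For $p\ge0$, some optimal solution has $x_j\ge p$ if and only if $f(d-pA_j)\le f(d)-p$. Every vertex $v$ of $P$ has $v'A_j\in\{0,1\}$. Hence this inequality holds if and only if $v'd\le f(d)-p$ for all vertices with $v'A_j=0$. Since $P$ is closed under setting components to 0, the maximum of $v'd$ over these vertices is $f(d^{(j)})$. □

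The procedure is as follows. Each linear program in it is solved by the randomized parametric method, with fresh random numbers.

0. Set $z=0$ and $d=b$.
1. Solve (1) with right-hand side $d$. If $f(d)=0$, stop. Otherwise choose $j$ such that $x_j>0$ in the solution found.
2. Compute $f(d^{(j)})$, and set $z_j=f(d)-f(d^{(j)})$.
3. Replace $d$ by $d-z_jA_j$, and go to 1.

**Theorem 8.** *Let $A$ be pluperfect, $c=(1,\dots,1)$, and $b$ integer. The procedure finds an integer optimal extreme point of (1) in at most $2m+1$ runs. The expected total number of pivots is $O\big(m^5\sqrt{\log 2m}\,\log(m+n)\big)$.*

**Proof.** By Lemma 7, each $z_j$ is a positive integer, and it is the largest value compatible with optimality and with the values fixed before it. In particular, no index is chosen twice. At termination, $z$ is the lexicomaximal optimal solution for any ordering that begins with the chosen indices in the order of their choice. It is therefore an extreme point and has at most $m$ positive components. So Step 2 is performed at most $m$ times. Now apply Theorem 5 with $L=1$. □

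One might hope to do this in a single run, by using in Step 3 of the parametric method the costs $\hat c_j=c_j-\omega^j$ for a sufficiently small $\omega>0$. We call this the *lexicographic method*. Its solution $x(t)$ is the lexicomaximal optimal solution for the right-hand side $b-tg$.

For a pluperfect matrix, every basis $B$ that it visits has determinant $\pm1$, since by Theorem 1 the vector $B^{-1}d$ is integer for every integer $d$ in the cone spanned by $B$. However, the path can be very long. Exponential parametric paths in general linear programs are classical [14]. The following example has a perfect matrix, and it withstands the random choice of $g$.

**Theorem 9.** *For every $k\ge1$ there are a split graph with $m=46k+2$ nodes, an ordering of its $21k+1$ maximal cliques, and an integer vector $b$, with the following property. With probability at least $1-2^{5-k}m$ over the choice of $g$, the lexicographic method makes at least $2^{k-6}-1$ pivots.*

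**Proof.** Let $C=\{0,1,\dots,25k+1\}$ be a clique. We shall specify nonempty sets $U_1,\dots,U_{21k}\subseteq C\setminus\{0\}$. For each $j$, add a node $v_j$ adjacent exactly to $C\setminus U_j$. The result is a split graph, and so it is perfect. Column $j$ is the clique $(C\setminus U_j)\cup\{v_j\}$, and the last column is $C$.

Put $R=2^{k+5}m$. Each node $i\in C\setminus\{0\}$ will receive an integer $H_i\in[2R,6R]$. Set $b_0=8mR$ and $b_i=8mR-H_i$, and let $b$ vanish on the nodes $v_j$.

Fix $t\in[0,1]$. We compute $x_1(t),x_2(t),\dots$ successively by Lemma 7, starting with $d=b-tg$ and subtracting $x_jA_j$ at step $j$. The components of $d$ at the nodes $v_j$ remain nonpositive. Call $d_0-d_i$ the *content* of node $i\in C\setminus\{0\}$. Initially the content is $H_i+\theta_i$, where

$$\theta_i=t\,(g_i-g_0),\qquad |g_i-g_0|\le2\rho\le m\le R/64 .$$

Initially the contents are nonnegative and their sum is at most $d_0$. While this is so, $f(d)=d_0$ and $f(d^{(j)})=\max_{i\in U_j}d_i$. Hence $x_j$ is the least content in $U_j$. Step $j$ subtracts this amount from $d_0$ and from every content in $U_j$, and it changes no other content. The two properties are therefore preserved.

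Say that a node *carries the signal* $w$ if its content is $2R+w$. We use two gadgets. Each has an input node $i$ carrying a signal $w$ with $|w|\le R$, and all its other nodes are new.

*Doubling.* Take nodes $p,q,o$ with $H_p=H_q=4R$ and $H_o=6R$. Use the sets $\{i,p,q\}$, $\{p,o\}$, $\{q,o\}$, in this order. After the first step, $p$ and $q$ have contents $2R-w+\theta_p$ and $2R-w+\theta_q$. The next two steps subtract these from the content of $o$. So $o$ carries

$$2w+\theta_o-\theta_p-\theta_q, \tag{8}$$

provided that this number is at least $-2R$, as it will be below.

*Folding at $a$*, where $a=R/2$ or $R/4$. Take nodes $p,q,r,o$ with $H_p=H_q=H_r=4R$ and $H_o=4R-a$. Use the sets $\{i,p,q\}$, $\{p,r\}$, $\{q,r,o\}$, in this order. After two steps, $q$ has content $2R-w+\theta_q$ and $r$ has content $2R+w+\theta_r-\theta_p$. The smaller of these is at most $2R+2m$, which is less than the content of $o$. So after the third step $o$ carries

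$$\max(w-\theta_q,\ -w+\theta_p-\theta_r)+\theta_o-a. \tag{9}$$

This differs from $|w|-a$ by at most $3m$.

Set $H_1=2R$, so that node 1 carries $\theta_1$. Starting from node 1, chain $k$ doublings, the output of each gadget being the input of the next. Continue with $2k$ *rounds*, each made of a folding at $R/2$, a folding at $R/4$ and a doubling. This uses $25k$ new nodes and $21k$ sets, as required.

By (8), the signal after $l\le k$ doublings has absolute value at most $(2^{l+2}-3)m\le R$. After $k$ doublings it equals $\sigma t$, where $\sigma$ is $2^kg_1$ plus a linear form in the other components of $g$. Since the density of $g_1$ is at most 1, we have $|\sigma|\ge16m$ with probability at least $1-2^{5-k}m$. Assume that this holds.

If a round receives a signal of absolute value at most $R$, its three outputs are bounded in absolute value by $R/2+3m$, $R/4+6m$ and $R/2+15m$. Thus all signals stay in $[-R,R]$.

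Each signal is a continuous piecewise linear function of $t\in[0,1]$. Suppose that all slopes of the input of a round have absolute value at least $s$. By (8) and (9), all slopes of its output have absolute value at least $2(s-6m)-3m=2s-15m$. So $s-15m$ at least doubles in each round, and all slopes of the final signal have absolute value at least $2^{2k}m$.

It follows that the final signal cannot be affine on a subinterval of $[0,1]$ longer than $2R/(2^{2k}m)=2^{6-k}$. But it is an affine function of $t$ and $x(t)$, so it is affine in $t$ as long as the basis is unchanged. Hence at least $2^{k-6}$ bases are visited. □

The same example shows that the width cannot be replaced by its logarithm in Theorem 5.

**Corollary 10.** *No polynomial in $m$, $n$ and $\log L$ bounds the expected number of pivots of the randomized parametric method on all integral pairs.*

**Proof.** Take $A$ and $b$ from Theorem 9. Put $K=m!+2$ and $c_j=K^n-K^{n-j}$. Every edge direction of a polyhedron $\{x\mid Ax\ge d,\ x\ge0\}$ can be scaled to an integer vector with entries of absolute value at most $m!$. Hence $c'x$ strictly increases along every edge leaving the lexicomaximal optimal solution of the unit cost problem. That solution is therefore the unique optimum for $c$.

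By Theorem 1, the pair $(A,c)$ is integral. Its width is at most $L=K^n$, and $\log L=O(m^2\log m)$. By Lemma 2, the randomized method traces the same function $x(t)$ as in Theorem 9. □

It remains to treat packing problems. A 0–1 matrix $A$ without zero columns is called *ideal* here if the program

$$\max\Big\{\sum_{j=1}^n x_j \Bigm| Ax\le b,\ x\ge0\Big\} \tag{10}$$

has an integer optimal value for every nonnegative integer $b$. Equivalently, $Q=\{y\ge0\mid y'A_j\ge1\text{ for all }j\}$ has only 0–1 vertices. Balanced matrices without zero columns are ideal [9]. So are the incidence matrices of paths, cuts, arborescences, $T$-joins and dijoins in the classical packing problems [18].

**Theorem 11.** *Let $A$ be an $(m\times n)$ ideal matrix, and let $b\ge0$.*

1. *One run of the randomized parametric method, applied to the program (11) below, finds an optimal extreme point of (10). The expected number of pivots is $O\big(m^{11/2}\sqrt{\log 2m}\,\log(m+n)\big)$.*

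2. *If $A$ is balanced and $b$ is integer, at most $2n$ such runs find an integer optimal extreme point of (10).*

**Proof.** Let $|A_j|$ be the number of ones in $A_j$, and consider

$$\min\Big\{\sum_j(2|A_j|-1)\,x_j+2\sum_i z_i \Bigm| Ax+z\ge b,\ x\ge0,\ z\ge0\Big\}. \tag{11}$$

Its costs are positive integers. Replacing each dual variable $\bar y_i$ by $y_i=2-\bar y_i$ turns its dual feasible set into $Q\cap[0,2]^m$.

Let $y$ be a vertex of this polytope, and let $I=\{i\mid y_i=2\}$. No constraint $y'A_j\ge1$ whose column meets $I$ is tight. Hence the remaining components of $y$ form a vertex of the projection of $Q$ along the coordinates in $I$, and so they are integer. Thus (11) is defined by an integral pair of width at most $2m$, and Theorem 5 gives the stated bound.

Since $b\ge0$, the dual of (11) has an optimal solution with all $y_i\le1$, that is, with all $\bar y_i\ge1$. By complementary slackness, $Ax+z=b$ in every optimal solution of (11). On the set where this equation holds, the objective of (11) equals $2\sum_i b_i-\sum_j x_j$. An optimal basic solution of (11) therefore yields an optimal extreme point of (10). This proves part 1.

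For part 2 we compute the lexicominimal optimal solution, whose integrality was observed in [5]. Let $F_j(d)$ be the optimal value of (10) with right-hand side $d\ge0$ and with the columns $j,\dots,n$ only, and put $F_{n+1}=0$.

Add to this program the constraint $x_j\le p$, where $p\ge0$. The matrix remains balanced, so the dual has a 0–1 optimal solution. Considering the two possible values of the new dual variable, we find that the optimal value becomes

$$\min\big(F_j(d),\ F_{j+1}(d)+p\big).$$

Hence the least value of $x_j$ in an optimal solution is $F_j(d)-F_{j+1}(d)$, and this is an integer when $d$ is integer.

Start with $d=b$. For $j=1,\dots,n$, give $x_j$ this value and replace $d$ by $d-x_jA_j$. This takes at most $2n$ runs. The result is integer and lexicominimal among the optimal solutions, and so it is an extreme point. □

These results have some limits. The upper bounds hold in expectation for each fixed $b$, with continuous random numbers and exact arithmetic, and we have no deterministic analogue. They count pivots, and the ratio test of each pivot examines every column. Corollary 6 therefore does not by itself give a polynomial time algorithm for a perfect graph with exponentially many maximal cliques. Finally, we do not know whether some pivot rule for pluperfect systems makes polynomially many pivots while visiting only unimodular bases.

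**References**

[1] E. Bach, A.E. Black, S. Huiberts and S. Kafer, "Beyond smoothed analysis: Analyzing the simplex method by-the-book", arXiv:2510.21613 (2025).

[2] E. Bach and S. Huiberts, "Optimal smoothed analysis of the simplex method", *Proceedings of the 66th IEEE Symposium on Foundations of Computer Science* (2025).

[3] A.E. Black, J.A. De Loera, S. Kafer and L. Sanità, "On the simplex method for 0/1 polytopes", arXiv:2111.14050 (2021).

[4] A.E. Black, S. Kafer and L. Sanità, "Escaping degeneracy by following shadow edges", arXiv:2610.12130 (2026).

[5] R. Chandrasekaran and A. Tamir, "On the integrality of an extreme solution to pluperfect graph and balanced systems", *Operations Research Letters* 3 (1984).

[6] D. Dadush and N. Hähnle, "On the shadow simplex method for curved polyhedra", *Discrete and Computational Geometry* 56 (2016).

[7] M. Dyer and A. Frieze, "Random walks, totally unimodular matrices, and a randomised dual simplex algorithm", *Mathematical Programming* 64 (1994).

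[8] D.R. Fulkerson, "Anti-blocking polyhedra", *Journal of Combinatorial Theory B* 12 (1972).

[9] D.R. Fulkerson, A.J. Hoffman and R. Oppenheim, "On balanced matrices", *Mathematical Programming Study* 1 (1974).

[10] S. Gass and T. Saaty, "The computational algorithm for the parametric objective function", *Naval Research Logistics Quarterly* 2 (1955).

[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] J.A. Kelner and D.A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming", *Proceedings of the 38th ACM Symposium on Theory of Computing* (2006).

[13] K. Kukharenko and L. Sanità, "On the number of degenerate simplex pivots", arXiv:2311.15799 (2023).

[14] K.G. Murty, "Computational complexity of parametric linear programming", *Mathematical Programming* 19 (1980).

[15] T. Radzik, "Fractional combinatorial optimization", in: *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998.

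[16] L. Sanità, "Polynomial sequences of simplex pivots on 0/1-polytopes", arXiv:2611.26830 (2026).

[17] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[19] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs", *Operations Research* 34 (1986).
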